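# A short proof of the dimension bound for flexible patterns of the Symmetric-weight Chain Precedence Knapsack

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main polyhedral theorem on the Symmetric-weight Chain Precedence Knapsack problem (SCPKP) concerns the inequalities of a flexible pattern $\mathcal P$. It states that each of them is tight at $n-\mathrm{card}(\mathcal P)$ linearly independent feasible solutions, where $n$ is the number of variables. We prove it from the definitions by one observation: every unit vector outside the support of the inequality is a difference of two tight solutions. A few more lines increase the number of independent solutions by $m+1$, where $m$ is the size of a largest set of $\mathcal P$. This count is exact when there are two groups. Short proofs of NP-hardness, and of full dimensionality when every item can be selected, are also given.

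**Keywords:** Knapsack polytope · Precedence constraints · Dimension of a face.

Let $I$ and $J$ be positive integers, and let $N=\{1,\dots,I\}\times\{1,\dots,J\}$ be a set of $n=IJ$ items. The items $(i,1),\dots,(i,J)$ form group $i$. Each item $(i,j)$ carries a value $v_{ij}$ and a weight $w_j\ge 0$ that depends only on its position in the group. Given a capacity $C\ge0$, the (SCPKP) asks for an initial segment of each group, possibly empty, so that the total weight is at most $C$ and the total value is as large as possible.

The problem was introduced in [1], motivated by the scheduling of hydroelectric plants. That paper encodes inequalities with 0-1 coefficients by *patterns*, and calls a pattern *flexible* when it meets three necessary conditions for defining facets. Its main polyhedral result [1, Theorem 3] bounds from below the dimension of the faces defined by flexible patterns. This is the guarantee behind the cuts of its Branch & Cut algorithm.

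The present note gives a one-paragraph proof of that theorem. The proof modifies a single group of a single solution at a time. It constructs no list of independent solutions, and the only linear independence it uses is that of unit vectors. We also sharpen the bound and reprove the other two theorems of [1]. Theorems 1–3 are numbered as in [1], and Theorem 4 is the sharper bound. No result of [1] is assumed.

The proofs of [1] are deferred to a companion paper [2], which we have not been able to consult, and we know of no other proof. We therefore cannot give a line-by-line comparison, nor rule out that some steps below also occur in [2].

Section 1 covers the formulation, the complexity, related work and the basic definitions. Section 2 proves the dimension bound and its refinement. Section 3 discusses extensions.

## 1 The Symmetric-weight Chain Precedence Knapsack

A *feasible solution* is a vector $x\in\{0,1\}^N$ such that

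$$\sum_{(i,j)\in N} w_jx_{ij}\le C, \tag{1}$$

$$x_{ij}\le x_{i,j-1}\qquad\text{for all }(i,j)\in N\text{ with } j\ge2. \tag{2}$$

The convex hull of the feasible solutions is denoted by $P_{(SCPKP)}$. We write $e_{ij}$ for the unit vector of item $(i,j)$, and $x(\mathcal X)=\sum_{(i,j)\in\mathcal X}x_{ij}$ for $\mathcal X\subseteq N$.

A binary vector satisfying (2) is determined by its *heights* $h_i(x)=\sum_j x_{ij}$, since it selects exactly the first $h_i(x)$ items of group $i$. For $0\le h\le h_i(x)$, *lowering group $i$ to height $h$* means setting $x_{ij}=0$ for all $j>h$. As the weights are nonnegative, lowering preserves feasibility.

The complexity result is not needed later and is included for completeness. The choice of Subset Sum for the reduction comes from [1].

**Theorem 1** *The (SCPKP) is NP-hard on instances with $I\ge J$, and already on those with $I=J$.*

*Proof.* Given positive integers $a_1\le\dots\le a_q$ and $B$, it is NP-complete to decide whether some subfamily of the $a_i$ sums to $B$ [6, problem SP13]. Put $a_0=0$, $I=J=q$, $C=B$ and $w_j=a_j-a_{j-1}$. Let $v_{ii}=a_i$, and let all other values be zero.

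A solution with heights $h_1,\dots,h_q$ has value $\sum_{i:\,h_i\ge i}a_i$, which is at most its weight $\sum_i a_{h_i}$. So the value of a feasible solution is a subset sum not exceeding $B$. Conversely, if $\sum_{i\in A}a_i=B$, take $h_i=i$ for $i\in A$ and $h_i=0$ otherwise. This solution has weight and value $B$. Hence the optimum is $B$ exactly when the Subset Sum instance has a solution. ∎

### 1.1 Related knapsack polytopes

**Precedence constrained knapsack polytope.** Chains are a special case of the precedence structures studied by Boyd [5]. The lifting of cover inequalities in that setting is treated by Park and Park [9] and by van de Leensel, van Hoesel and van de Klundert [7]. Facets derived from cliques are given by Boland et al. [4]. None of these results is used here.

**Dimension arguments.** Subtracting tight solutions to isolate a unit vector is a standard device of polyhedral combinatorics. See [8] for general methods of computing the dimension of a face, and [3] for a recent use of the device. The point of this note is that flexibility supplies the required pairs of solutions directly.

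### 1.2 First polyhedral properties and definitions

The next proof shows the argument in its plainest form.

**Theorem 2** *If every item is selected by some feasible solution (condition (fd) of [1]), then $P_{(SCPKP)}$ has dimension $n$.*

*Proof.* Take a feasible solution selecting $(i,j)$. Lowering group $i$ to heights $j$ and $j-1$ gives two feasible solutions with difference $e_{ij}$. Thus the differences of feasible solutions span $\mathbb R^N$. ∎

Flexibility is expressed in [1] through the following notions. For $\mathcal Y\subseteq N$ and $(i,j)\in\mathcal Y$, the *set weight* is
$$s_{ij}(\mathcal Y)=w_{p+1}+\dots+w_j,$$
where $p$ is the largest index below $j$ with $(i,p)\in\mathcal Y$, or $p=0$ if there is none.

**Definition 1 ($k$-intersection [1])** Let $\mathcal X,\mathcal Y\subseteq N$. Then $\mathcal Y$ is a *$k$-intersection* of $\mathcal X$ when

- (a) $|\mathcal X\cap\mathcal Y|=k$;
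- (b) $(i,j)\in\mathcal Y$, $(i,j')\in\mathcal X$ and $j'\le j$ together imply $(i,j')\in\mathcal Y$;
- (c) $\sum_{(i,j)\in\mathcal Y}s_{ij}(\mathcal Y)\le C$.

As observed in [1], a $k$-intersection describes a feasible solution. We record the precise form needed.

**Property 1** *Let $\mathcal Y$ be a $k$-intersection of $\mathcal X$. The vector $x$ with heights $h_i=\max(\{0\}\cup\{j:(i,j)\in\mathcal Y\})$ is feasible and satisfies $x(\mathcal X)=k$.*

*Proof.* The set weights in group $i$ add up to $w_1+\dots+w_{h_i}$, so (c) is constraint (1) for $x$. By (b), the items of $\mathcal X$ selected by $x$ are exactly those of $\mathcal X\cap\mathcal Y$. By (a), there are $k$ of them. ∎

## 2 Pattern inequalities

The following terminology is that of [1]. A *pattern* $\mathcal P$ is an unordered family of $I$ subsets $S_1,\dots,S_I$ of $\{1,\dots,J\}$. Each permutation $\pi$ of the groups gives an *associated item set*
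$$\mathcal X=\{(i,j): j\in S_{\pi(i)}\},$$
whose size is $\mathrm{card}(\mathcal P)=\sum_i|S_i|$. The *rank* $k$ of $\mathcal P$ is the maximum of $x(\mathcal X)$ over the feasible solutions. The *pattern inequality* of $\mathcal X$ is

$$x(\mathcal X)\le k. \tag{3}$$

We call a solution *tight* if it is feasible and satisfies (3) with equality.

**Definition 2 (Flexible pattern [1])** A pattern of rank $k$, with associated item set $\mathcal X$, is *flexible* when

- (i) none of its sets is empty;
- (ii) for every group $i$, some $k$-intersection of $\mathcal X$ contains $(i,J)$;
- (iii) for every $(i,j)\in\mathcal X$, some $k$-intersection of $\mathcal X$ contains $(i,j-1)$ and no item $(i,j')$ with $j'\ge j$.

For $j=1$, the requirement to contain $(i,0)$ is read as void. Since all groups have the same weights, neither the rank nor flexibility depends on the choice of $\mathcal X$.

### 2.1 The dimension bound

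**Theorem 3 ($n-\mathrm{card}(\mathcal P)$ independent tight solutions)** *For every flexible pattern $\mathcal P$ and every associated item set $\mathcal X$, inequality (3) has at least $n-\mathrm{card}(\mathcal P)$ linearly independent tight solutions.*

*Proof.* Fix an item $(i,j)\notin\mathcal X$. Let $t\in\{j,\dots,J\}$ be largest such that none of $(i,j),\dots,(i,t)$ lies in $\mathcal X$. Then $t=J$ or $(i,t+1)\in\mathcal X$. Apply (ii) in the first case, and (iii) to $(i,t+1)$ in the second. By Property 1, we get a tight solution in which group $i$ has height $t$. Lowering this group to height $j$, or to height $j-1$, removes no item of $\mathcal X$. Both resulting solutions are therefore tight, and their difference is $e_{ij}$. So the linear span of the tight solutions contains the $n-|\mathcal X|$ unit vectors $e_{ij}$ with $(i,j)\notin\mathcal X$. A basis of this span chosen among the tight solutions thus has at least $n-\mathrm{card}(\mathcal P)$ elements. ∎

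This proves the theorem of [1] in full. Conditions (i) and (fd) were not used, and (iii) was used only for items that have a predecessor.

### 2.2 A sharper bound

Conditions (ii) and (iii) also provide directions that change the coordinates in $\mathcal X$.

**Theorem 4** *Let $\mathcal P$ be a flexible pattern, $\mathcal X$ an associated item set and $m=\max_i|S_i|$. The face $F$ of $P_{(SCPKP)}$ defined by (3) satisfies*
$$\dim F\ \ge\ n-\mathrm{card}(\mathcal P)+m,$$
*and there are at least $n-\mathrm{card}(\mathcal P)+m+1$ linearly independent tight solutions. If $I=2$, both bounds are exact.*

*Proof.* Let $D$ be the span of the differences of tight solutions, so that $\dim F=\dim D$. The proof of Theorem 3 shows that $D$ contains the unit vectors of all items outside $\mathcal X$.

Choose a group $i$ containing $m$ items of $\mathcal X$, at positions $j_1<\dots<j_m$, and put $j_{m+1}=J+1$. By (iii), (ii) and Property 1, there are tight solutions $x^1,\dots,x^{m+1}$ with $h_i(x^r)=j_r-1$. On the coordinates $(i,j_1),\dots,(i,j_m)$, the $m$ differences $x^{r+1}-x^r$ form the standard basis of $\mathbb R^m$. The unit vectors of the items outside $\mathcal X$ vanish on these coordinates. Together, the two families give $\dim D\ge n-|\mathcal X|+m$.

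The solution $x^{m+1}$ and condition (i) show that $k\ge m\ge1$. The hyperplane $x(\mathcal X)=k$ therefore misses the origin, and affine and linear independence coincide on it. So the largest number of linearly independent tight solutions is $\dim F+1$.

Finally let $I=2$. A tight solution selects the first $c$ items of $\mathcal X$ in group $i$, for some $c\in\{0,\dots,m\}$, and the first $k-c$ items of $\mathcal X$ in the other group. The projection of $F$ onto $\mathbb R^{\mathcal X}$ is thus the convex hull of at most $m+1$ points. The kernel of the projection has dimension $n-|\mathcal X|$, whence $\dim F\le n-|\mathcal X|+m$. ∎

The equality case occurs for all $1\le m\le J$. Take $I=2$ and $C=m$, with $w_j=1$ for $j\le m$ and $w_j=0$ for $j>m$. The pattern $S_1=S_2=\{1,\dots,m\}$ has rank $m$. Up to exchanging the groups, the items selected at heights $(J,0)$ witness (ii), and those selected at heights $(j-1,\,m-j+1)$ witness (iii). The pattern is therefore flexible, and its face has dimension $n-m$.

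## 3 Perspectives

Once $\mathcal X$ is fixed, the proofs of Theorems 3 and 4 make no use of the symmetry of the weights. They carry over to group-dependent weights $w_{ij}\ge0$, for any item set satisfying (i)–(iii) with $k$ the maximum of $x(\mathcal X)$ and with the set weights computed in each group.

The bound of Theorem 4 is exact for two groups. We have not determined the best bound for flexible patterns when $I\ge3$ is fixed. Exchanging the heights of two groups, which symmetric weights allow, might give further directions in that case.

## References

1. The source paper, which introduces the Symmetric-weight Chain Precedence Knapsack problem, polyhedral symmetries and pattern inequalities. The copy used shows no title or authors. We attribute it from memory to A. Heintzmann, P. Bendotti and C. Rottner.
2. Online companion paper to [1], cited there as reference [10].
3. Andres, B., Di Gregorio, S., Irmai, J., Naumann, L.F., Zhao, S.: The canonical facets of multi-separator polytopes. arXiv:2608.16861 (2026)
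4. Boland, N., Bley, A., Fricke, C., Froyland, G., Sotirov, R.: Clique-based facets for the precedence constrained knapsack problem. Mathematical Programming 133, 481–511 (2012)
5. Boyd, E.A.: Polyhedral results for the precedence-constrained knapsack problem. Discrete Applied Mathematics 41, 185–201 (1993)
6. Garey, M.R., Johnson, D.S.: Computers and Intractability: A Guide to the Theory of NP-Completeness. Freeman (1979)
7. van de Leensel, R.L.M.J., van Hoesel, C.P.M., van de Klundert, J.J.: Lifting valid inequalities for the precedence constrained knapsack problem. Mathematical Programming 86, 161–185 (1999)
8. Nemhauser, G.L., Wolsey, L.A.: Integer and Combinatorial Optimization. Wiley (1988)
9. Park, K., Park, S.: Lifting cover inequalities for the precedence-constrained knapsack problem. Discrete Applied Mathematics 72, 219–241 (1997)
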